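# A GAP THEOREM FOR POSITIVE SEMIDEFINITE CO-ARRAY INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many sources positive semidefinite (PSD) co-array interpolation is guaranteed to recover from exact correlations. If the first missing lag is $h$, the contiguous segment already determines every scene of $h-1$ sources, and a parameter count allows one more source for each further positive lag. We prove that, for a small absolute constant $c>0$, up to $ch$ further integer lags add no source to this guarantee, wherever they are placed. Some scene of $h$ equal-power sources, at least $0.9/h$ apart, then has the same observed correlations as a spectrum that contains white noise. The order is optimal, since $h+1$ suitably placed lags do add a source. We deduce that a co-array which determines every $D$-source scene among positive spectra either contains $1,\dots,D$ or has at least $(1+c')D$ positive lags. We also find the exact best guarantee obtainable by adding $b$ lags to a coprime co-array, when $b$ is at most a small constant times its contiguous length.

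***Index Terms*—** Co-array interpolation, Toeplitz completion, coprime arrays, discrepancy, DOA estimation.

## 1. INTRODUCTION

A sparse linear array measures the spatial correlation of uncorrelated sources at the lags of its difference co-array. Standard direction-of-arrival (DOA) methods keep the contiguous lags $0,\dots,h-1$ and discard those beyond the first hole. Interpolation methods [2, 3] fill the holes by completing a Toeplitz matrix, so that the remaining lags can also be used.

Qiao and Pal [1] gave an error bound for all completions that are positive semidefinite (PSD). It is expressed through the contiguous lags alone, and it requires the sources to be more than $4/h$ apart. It therefore covers fewer than $h/4$ sources, while the contiguous segment identifies $h-1$ without any interpolation. One would like a version that uses every observed lag and reaches $h$ sources or more.

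We show that this is impossible unless the number of additional lags is at least a fixed fraction of $h$ (Theorem 1). No restriction is placed on their locations or on the aperture. The obstruction affects both algorithms analyzed in [1] (Theorem 2). It implies that a co-array which comes close to the parameter count gains nothing from interpolation in the worst case (Theorem 3). The same tools show that filling the first holes is an exactly optimal use of a small budget of lags on a coprime array (Theorem 4 and Corollary 1). Section 5 shows that Theorem 1 has the right order.

These results concern uniqueness among all positive spectra, for every scene. They do not address random scenes, or nonconvex estimators that are told the number of sources. The absolute constants are very small and have not been optimized.

**Related Work.** Ambiguities built from equally spaced directions are classical [4]. Chen and Vaidyanathan [5] derived divisibility conditions for sparse manifold matrices to have full rank. Pesavento [6] characterized the ambiguities of a given array algebraically, and raised the prospect of co-array guarantees that account for all lags. In convex geometry, our question concerns the neighborliness of Carathéodory orbitopes [7], which has been studied in detail for odd frequencies [8].

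To our knowledge, the general obstructions previously available for this question are parameter counting and equispaced scenes. Parameter counting permits a gain from the first additional lag. The equispaced scene of $h$ sources ceases to be ambiguous once the two lags $2h$ and $3h$ are observed. Our obstruction survives any $ch$ lags. Its proof uses the balancing argument behind the resolution of the Komlós conjecture by Guo, Fang and Lu [9], in the form given by Karingula and Lovett [10]. Theorem 3 also uses a Borsuk–Ulam theorem of Cantor, D'Amico, Frick and Myzelev [11].

## 2. SIGNAL MODEL AND GUARANTEED NUMBER OF SOURCES

Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=e^{j2\pi t}$. For a scalar $t$, let $\|t\|$ be its distance to the nearest integer. A *scene* of $D$ uncorrelated sources is a measure $\mu=\sum_{i=1}^D\sigma_i^2\delta_{\theta_i}$, where the $\theta_i\in\mathbb T$ are normalized DOAs. The correlations of a measure $\mu$ are
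$$r_n(\mu)=\int e(n\theta)\,d\mu(\theta).$$
White noise of unit power corresponds to the uniform measure $d\theta$.

By a *co-array* we mean any finite symmetric set $\mathbb D\subset\mathbb Z$ containing $0$. This includes the difference set of every array with integer sensor positions. As in [1], $\mathbb U$ is the largest symmetric interval inside $\mathbb D$, $\mathbb V$ is the smallest interval containing $\mathbb D$, and a superscript $+$ selects the nonnegative elements. Put
$$h=|\mathbb U^+|,\qquad m=|\mathbb D^+|-1 .$$
Thus $h$ is the first missing positive lag, and $m$ is the number of positive lags. We write $\mu\equiv\nu$ if $r_n(\mu)=r_n(\nu)$ for all $n\in\mathbb D$.

We assume that the correlations are exact and that the noise power is known and has been subtracted. This is the most favorable setting. If noise is left in, the true Toeplitz matrix is positive definite, and its entry at any hole can be perturbed freely by a small amount.

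**Definition 1.** *A scene $\mu$ is resolved by $\mathbb D$ if it is the only positive measure $\nu$ with $\nu\equiv\mu$. The capacity $\kappa(\mathbb D)$ is the largest $D$ such that every scene of at most $D$ sources is resolved.*

By the Carathéodory–Toeplitz theorem [12], every PSD Toeplitz matrix is the correlation matrix of a positive measure, and this measure is unique when the matrix is singular. Hence a scene of fewer than $|\mathbb V^+|$ sources is resolved exactly when its data have a unique PSD completion on $\mathbb V^+$. The same theorem gives $\kappa(\mathbb D)\ge h-1$.

**Lemma 1.** *If $\kappa(\mathbb D)\ge D$, then no nonzero complex measure with at most $2D+1$ atoms has $r_n=0$ for all $n\in\mathbb D$. In particular,*
$$h-1\le\kappa(\mathbb D)\le m. \tag{1}$$

*Proof.* Since $\mathbb D$ is symmetric, we may pass to the real or imaginary part and assume that the measure is real. Its total mass is zero, so its positive and negative parts are distinct scenes with the same data. One of them has at most $D$ sources, a contradiction. Counting dimensions now gives $2D+1\le|\mathbb D|=2m+1$. □

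## 3. A UNIVERSAL LIMIT ON PSD INTERPOLATION

Our main result says that the lower bound in (1) is exact whenever the two bounds are within a fixed factor of each other.

**Theorem 1.** *There is an absolute constant $c_1>0$ with the following property. If*
$$|\mathbb D^+|\le(1+c_1)h, \tag{2}$$
*then there are directions $\theta_1,\dots,\theta_h$, with $\|\theta_i-\theta_k\|\ge0.9/h$ for $i\ne k$, and a positive measure $\nu$ such that*
$$\frac1h\sum_{i=1}^h\delta_{\theta_i}\equiv\eta\,d\theta+\nu,\qquad \eta=10^{-6}. \tag{3}$$
*Consequently $\kappa(\mathbb D)=h-1$.*

**Remark 1.** Suppose that $\mathbb D$ satisfies (2) and has a hole. The two sides of (3) give different PSD completions of identical data. Thus no error bound that holds for all PSD completions and vanishes with the data error can cover this scene. In particular, the separation $4/h$ in [1] cannot be lowered to $0.9/h$ for such a co-array, even if every observed lag is used.

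The proof has two parts. Section 3.1 shows that sources spread over short arcs can be replaced by point sources without changing the data, at the cost of some white background. Section 3.2 constructs a function that is invisible to $\mathbb D$ and is negative only on $h$ short arcs.

### 3.1. From Short Arcs to Point Sources

The next lemma is [10, Lemma 1.4], with densities in place of finitely supported distributions. We reproduce the argument of [10] to cover this case.

**Lemma 2.** *Let $P$ be a Borel probability density on $\mathbb R^d$ with bounded support and mean $\bar z$. Suppose that finitely many vectors $v_i$ satisfy*
$$\tfrac12\int|P(z)-P(z-6v_i)|\,dz\le\tfrac13 .$$
*Then $\bar z+\sum_i\pm v_i\in\operatorname{conv}\{P>0\}$ for some choice of signs.*

*Proof.* We prove this for densities on $\mathbb R^d\times\{0,1\}^k$, for all $k$, with shifts acting on the first factor. We use induction on the number of vectors. With no vectors, it is the standard fact that a mean in finite dimensions lies in the convex hull of any set of full measure.

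Let $v$ be the last vector, and define
$$Q(z,0)=\tfrac12\max\{P(z+3v),P(z-3v)\},\qquad Q(z,1)=\tfrac12\min\{P(z+3v),P(z-3v)\}.$$
This is a probability density with mean $(\bar z,\beta)$, where $\beta\ge1/3$. Sorting a pair of numbers does not increase $\ell^1$ distances, so $Q$ satisfies the hypothesis for the remaining vectors. Hence, for some signed sum $s$ of those vectors, $(\bar z+s,\beta)$ is a convex combination of points where $Q>0$.

Move each point $(z,0)$ of this combination to one of $z\pm3v$ at which $P>0$. These points have total weight $1-\beta$, so the mean moves by $av$ with $|a|\le2$. At each point $(z,1)$, both $P(z+3v)$ and $P(z-3v)$ are positive. By dividing the weight between them, we can move the mean by any $tv$ with $|t|\le1$. Choose $t$ so that $a+t=\pm1$. □

For a closed arc $I$, let $\rho_I$ be the uniform probability measure on $I$. Let $\mathbf a_{\mathbb D}(\theta)=(e(n\theta))_{n\in\mathbb D}$.

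**Lemma 3.** *Let $d=|\mathbb D|$ and $w>0$. Suppose that*
$$w\,\|\mathbf a_{\mathbb D}(\theta)-\mathbf a_{\mathbb D}(\theta')\|_2\le\frac1{60\sqrt d}$$
*whenever $\theta,\theta'$ lie in the same one of the closed arcs $I_1,\dots,I_q$. Then there are $\theta_i\in I_i$ and a positive measure $\nu$ with*
$$d\theta+w\sum_{i=1}^q(\delta_{\theta_i}-\rho_{I_i})\equiv\nu .$$

*Proof.* Let $\gamma(\theta)\in\mathbb R^d$ have the entries $1$, $\sqrt2\cos2\pi n\theta$ and $\sqrt2\sin2\pi n\theta$, for the positive $n\in\mathbb D$. These functions are orthonormal, and $\gamma$ has the same pairwise distances as $\mathbf a_{\mathbb D}$. The set $\mathcal C=\{\int\gamma\,d\nu:\nu\ge0\}$ is a closed convex cone. Put $z_0=\int\gamma\,d\theta$.

*Step 1: a nearly shift-invariant density on $\mathcal C$.* We use volume sampling and its inverse-moment identity [13]. Let $n=2d$. Draw $y\in\mathbb T^n$ with density proportional to $\det\mathbf H_y$, where $\mathbf H_y=\sum_i\gamma(y_i)\gamma(y_i)^T$. This density is invariant under a common rotation of the $y_i$, so each $y_i$ is uniform.

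The Cauchy–Binet formula and orthonormality give $\int\det\mathbf H_y\,dy=n!/(n-d)!$. For a unit vector $u$, the number $u^T\operatorname{adj}(\mathbf H_y)u$ is the determinant of the compression of $\mathbf H_y$ to $u^\perp$. By the same formula its integral is $n!/(n-d+1)!$. Therefore
$$\mathbb E\,[u^T\mathbf H_y^{-1}u]\le\frac1{d+1}. \tag{4}$$

Independently of $y$, draw independent $t_1,\dots,t_n$ with density $f(t)=\sin^2(\pi t/2)$ on $[0,2]$, and set
$$Z=\frac1n\sum_it_i\gamma(y_i).$$
The vector $Z$ is bounded, lies in $\mathcal C$, and has mean $z_0$. It has a density, because the $\gamma(y_i)$ span $\mathbb R^d$ almost surely. We choose a version of this density that vanishes outside a bounded part of $\mathcal C$.

We control shifts by Fisher information, as in [9, 14]. The variable $f'(t_i)/f(t_i)$ has mean $0$ and variance $\pi^2$. Integrating along a segment gives, for $a\in\mathbb R^n$,
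$$d_{TV}(t,t+a)\le\tfrac12\,\mathbb E\Big|\sum_ia_i\frac{f'(t_i)}{f(t_i)}\Big|\le\tfrac\pi2\|a\|_2 .$$
Given $y$, the choice $a_i=n\gamma(y_i)^T\mathbf H_y^{-1}v$ shifts $Z$ by $v$, and $\|a\|_2^2=n^2v^T\mathbf H_y^{-1}v$. Averaging over $y$ and using (4),
$$d_{TV}(Z,Z+v)\le\pi\sqrt d\,\|v\|_2 .$$
Since $\pi/10<1/3$, Lemma 2 and scaling give the following for every $\lambda>0$:
$$\|v_i\|_2\le\frac{\lambda}{60\sqrt d}\ \text{ for all } i\quad\Longrightarrow\quad\lambda z_0+\sum_i\pm v_i\in\mathcal C\ \text{ for some signs}. \tag{5}$$

*Step 2: repeated halving.* This follows the rounding scheme of [15]. Let $\rho_i^{(k)}$ be uniform on $2^k$ equally spaced points of $I_i$, and pair these points within each arc. Suppose that we keep one point of a pair $\{\theta,\theta'\}$ and double its mass. The moment vector of $w\sum_i\rho_i^{(k)}$ then changes by $\pm w2^{-k}(\gamma(\theta)-\gamma(\theta'))$. Choose all the signs by (5) with $\lambda=2^{-k}$.

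Repeat with $\lambda=2^{-k+1},\dots,2^{-1}$, until one point $\theta_i^{(k)}$ remains in each arc. Adding the resulting inclusions gives
$$(1-2^{-k})z_0+w\sum_i\Big(\gamma(\theta_i^{(k)})-\int\gamma\,d\rho_i^{(k)}\Big)\in\mathcal C .$$
Let $k\to\infty$ along a subsequence on which the points converge. □

**Lemma 4.** *Let $W\ge1$ and $\varepsilon=\varepsilon(W)=1/(2\cdot10^7W^2)$. Suppose that at most $\varepsilon q$ elements of $\mathbb D$ exceed $2q$. Let $G$ be a real trigonometric polynomial with no frequency in $\mathbb D$, such that*
$$G\,d\theta\ \ge\ 2\,d\theta-\frac Wq\sum_{i=1}^q\rho_{I_i}, \tag{6}$$
*where the $I_i$ are closed arcs of length at most $\varepsilon/q$. Then there are $\theta_i\in I_i$ and $\nu\ge0$ with $\frac1q\sum_i\delta_{\theta_i}\equiv W^{-1}d\theta+\nu$. In particular, $\kappa(\mathbb D)<q$.*

*Proof.* We have $|\mathbb D|\le7q$. For $\theta,\theta'$ in one arc, treating the lags with $|n|\le2q$ and $|n|>2q$ separately gives
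$$\|\mathbf a_{\mathbb D}(\theta)-\mathbf a_{\mathbb D}(\theta')\|_2^2\le4q(4\pi\varepsilon)^2+8\varepsilon q\le640\,\varepsilon q .$$
Since $640\cdot7\cdot60^2<2\cdot10^7$, Lemma 3 applies with $w=W/q$. Now write
$$w\sum_i\delta_{\theta_i}=\Big[d\theta+w\sum_i(\delta_{\theta_i}-\rho_{I_i})\Big]+\Big[(G-2)\,d\theta+w\sum_i\rho_{I_i}\Big]+d\theta-G\,d\theta .$$
The first bracket has the data of a positive measure, the second is positive by (6), and $G\,d\theta\equiv0$. Divide by $W$. □

### 3.2. A Function Invisible to the Co-Array

A function of period $1/h$ has its frequencies at multiples of $h$, and the co-array may contain many of these. We therefore modulate both the positions and the strengths of $h$ equally spaced sources. The modulation is chosen so that no frequency falls below $h$, and so that every frequency other than $\pm h$ depends on the modulation rate.

Define
$$u(y)=-\tfrac12\sin2\pi y,\qquad W_0=6e^{3\pi},$$
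$$\Omega=\{(1,l):l\ge0\}\cup\{(k,l):k\ge2,\ l\ne0\}\subset\mathbb Z^2 .$$

**Lemma 5.** *For each $0<\tau\le1/100$ there is a real trigonometric polynomial $g$ on $\mathbb T^2$, with all its frequencies in $\Omega\cup(-\Omega)$, such that*
$$g(x,y)\ge2-\frac{W_0}\tau\,\mathbf 1\{\|x-u(y)\|\le5\tau\}. \tag{7}$$

*Proof.* Let $w(y)=\exp(\pi\cos2\pi y)$ and $\bar w=\int w\,dy$. The function
$$w(y)\,e(-u(y))=\exp(\pi e(y)) \tag{8}$$
has mean $1$ and no negative frequencies.

Define a positive measure $\Gamma$ on $\mathbb T^2$ by $\int F\,d\Gamma=\int F(u(y),y)\,w(y)\,dy$. For $|x|<1/2$, put $s=\pi\sqrt{1-4x^2}$. The equation $u(y)=x$ has two solutions, at which $|u'|=s$ and $w=e^{\pm s}$. The $x$-marginal of $\Gamma$ thus has density
$$p(x)=\frac{e^s+e^{-s}}s>\frac52 .$$
Consider the real measure
$$\Sigma=\frac{w(y)}{\bar w}\big(p(x)-2\cos2\pi x\big)\,dx\,dy-\Gamma,$$
with Fourier coefficients $\hat\Sigma(k,l)=\int e(-kx-ly)\,d\Sigma$. They vanish in three cases.

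- The $y$-marginal of $\Sigma$ is zero, since $\int p=\bar w$. Hence $\hat\Sigma(0,l)=0$ for all $l$.
- The $x$-marginal is $-2\cos2\pi x\,dx$. Hence $\hat\Sigma(k,0)=0$ for $k\ge2$.
- By (8), $\int p(x)e(-x)\,dx=1$, so the first term of $\Sigma$ contributes nothing when $k=1$. By (8) again, $\hat\Sigma(1,l)=0$ for $l<0$.

So all frequencies of $\Sigma$ lie in $\Omega\cup(-\Omega)$. Since $w/\bar w\ge e^{-2\pi}$, we also have
$$6e^{2\pi}\Sigma\ge3\,dx\,dy-6e^{2\pi}\Gamma .$$

Convolve with $\varphi_\tau(x)\varphi_\tau(y)$, where $\varphi_\tau\le1/\tau$ is the triangular probability density on $[-\tau,\tau]$. The convolution of $\Gamma$ is at most $e^\pi/\tau$. It vanishes unless $\|x-u(y)\|\le(1+\pi)\tau$, because $|u'|\le\pi$. The convolution of $6e^{2\pi}\Sigma$ is therefore a continuous function that satisfies (7) with $3$ in place of $2$. Let $g$ be a Fejér mean that approximates it uniformly within $1$. Neither operation creates new frequencies. □

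*Proof of Theorem 1.* Put $W=11W_0<10^6$, $\varepsilon=\varepsilon(W)$ and $\tau=\varepsilon/11$. Take $g$ from Lemma 5. Let $A\ge100$ be an integer such that its frequencies satisfy $|k|,|l|\le A$. These choices do not depend on $\mathbb D$. Set
$$c_1=\min\{\varepsilon,\ 1/(10A^3)\}.$$
Let $\mathbb X=\{n\in\mathbb D:n>h\}$, so that $|\mathbb X|\le c_1h$. If $\mathbb X$ is empty, then $h$ equally spaced sources of power $1/h$ have the data of $d\theta$, which gives (3). Otherwise $h\ge10A^3$.

For an integer $1\le\ell\le h/(2A)$, consider
$$G(\theta)=g(h\theta,\ell\theta).$$
The frequency $(1,0)$ of $g$ produces the missing lag $h$. Every other frequency $(k,l)\in\Omega$ of $g$ has $l\ne0$ and produces $kh+l\ell>h$. There are at most $2A^2$ such pairs. For each pair and each $n\in\mathbb X$, at most one $\ell$ solves $kh+l\ell=n$. Since
$$2A^2|\mathbb X|\le\frac h{5A}<\Big\lfloor\frac h{2A}\Big\rfloor,$$
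we can choose $\ell$ so that $G$ has no frequency in $\mathbb D$.

The function $\Phi(\theta)=h\theta-u(\ell\theta)$ satisfies $\Phi(\theta+1)=\Phi(\theta)+h$ and $|\Phi'-h|\le\pi\ell\le0.02h$. Hence the set $\{\|\Phi(\theta)\|\le5\tau\}$ consists of exactly $h$ closed arcs. Each has length at most $11\tau/h=\varepsilon/h$, and the gaps between them are at least $(1-10\tau)/(1.02h)\ge0.9/h$.

Thus (7) gives (6) with $q=h$. Lemma 4 yields (3), since $1/W\ge\eta$. Together with (1), this gives $\kappa(\mathbb D)=h-1$. □

### 3.3. Consequences for Specific Algorithms

With exact data and zero tolerances, the maximum entropy program (ME-2) of [1] maximizes the determinant over all PSD Toeplitz completions on $\mathbb V^+$. The program (NUC-PSD) of [1] minimizes the nuclear norm over the same set.

**Theorem 2.** *Suppose that (2) holds and $\mathbb D\ne\mathbb U$. For the exact data of the unit-power scene $\mu$ in (3), and with zero tolerances, the maximum entropy completion satisfies*
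$$|r_h^{ME}-r_h(\mu)|\ge\eta/2 .$$
*This completion is also a minimizer of (NUC-PSD).*

*Proof.* Let $L=\max\mathbb D>h$. For a positive definite completion with representing measure $\omega$, let $E_k$ be the minimum of $\int|p(e(\theta))|^2d\omega$ over monic polynomials $p$ of degree $k$. These prediction errors are nonincreasing in $k$, and the determinant is $\prod_{k=0}^LE_k$. The factors with $k<h$ are fixed by the data.

The completion given by the right side of (3) has $E_k\ge\eta$ for all $k$. Hence the maximum entropy completion is positive definite, and
$$(E_h^{ME})^{L-h+1}\ge\prod_{k=h}^LE_k^{ME}\ge\eta^{L-h+1}.$$
Take $p(z)=\prod_i(z-e(\theta_i))$. It vanishes at the sources, and $|p(0)|=1$. The measures $\omega^{ME}$ and $\mu$ agree at all lags below $h$, so
$$\eta\le E_h^{ME}\le\int|p(e(\theta))|^2\,d(\omega^{ME}-\mu)\le2\,|r_h^{ME}-r_h(\mu)| .$$
Finally, every PSD completion has nuclear norm $(L+1)r_0$, so all of them are minimizers of (NUC-PSD). □

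## 4. CONSEQUENCES FOR CO-ARRAY DESIGN

### 4.1. Co-Arrays Close to the Parameter Count

Theorem 1 leaves open whether a co-array with an early hole could have capacity close to $m$. We now exclude this.

**Theorem 3.** *There is an absolute constant $c_2>0$ such that, if $\kappa(\mathbb D)\ge D\ge1$, then either $\{1,\dots,D\}\subset\mathbb D$ or $m\ge(1+c_2)D$.*

We use the following case of [11, Theorem 1.2]. Let $\mathbb Z/p$, with $p$ prime, act on $\mathbb T$ by rotations and act linearly on $\mathbb R^{2k}$ with $0$ as its only fixed point. Then $0$ is a convex combination of at most $k+1$ points on any continuous equivariant curve $\mathbb T\to\mathbb R^{2k}$.

For a finite set $B$ of positive integers, apply this to the curve $(e(b\theta))_{b\in B}$ with a prime larger than $\max B$. We obtain a probability measure with at most $|B|+1$ atoms whose correlations vanish on $\pm B$.

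*Proof of Theorem 3.* Let $c_2=\min\{1/200,\ c_1/10\}$ and $s=m-D\ge0$, so that $|\mathbb D|=2D+2s+1$. Suppose for contradiction that $h\le D$ and $s<c_2D$.

Since $h\le D\le m$, we have $L=\max\mathbb D>D$. The functions $e(\pm L\theta)$ coincide on the $2L$ multiples of $1/(2L)$. If $s=0$, the steering vectors at any $2D+1$ of these points are therefore dependent, contrary to Lemma 1. So $s\ge1$ and $D\ge200s$.

*Step 1: residue classes.* Let $1\le k\le D$. We claim that each residue class modulo $k$ contains at least two lags, and that if it contains exactly two, they differ by $k$.

Otherwise the lags in some class form a subset of $\{a,a+tk\}$ with $t\ge2$, where $a$ is an integer in that class. Define
$$\lambda_\phi=\frac1k\sum_{i=0}^{k-1}e\big(-a(\phi+i/k)\big)\,\delta_{\phi+i/k}.$$
Then $r_n(\lambda_\phi)$ equals $e((n-a)\phi)$ if $n$ is congruent to $a$ modulo $k$, and is zero otherwise. So $\lambda_0-\lambda_{1/(tk)}$ has $2k$ atoms and its correlations vanish on $\mathbb D$, contrary to Lemma 1.

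It follows that at most $|\mathbb D|-2k$ classes contain three or more lags. At least $3k-|\mathbb D|$ classes are pairs $\{a-k,a\}$.

*Step 2: a missing lag is seldom a midpoint.* For a positive integer $n$, let
$$R(n)=|\{a\in\mathbb D:2n-a\in\mathbb D\}| .$$
We claim that
$$n\notin\mathbb D\quad\Longrightarrow\quad R(n)\le4s. \tag{9}$$
The set $B=\{|a-n|:a\in\mathbb D\}$ consists of $|\mathbb D|-R(n)/2$ positive integers. Take the probability measure supplied above for $B$, and multiply it by $e(-n\theta)$. The correlations of the product vanish on $\mathbb D$. Lemma 1 gives $|B|+1\ge2D+2$, which is (9).

For each lag $a\in(h,3h)$, the integer $2h-a\in(-h,h)$ is also a lag, and both are counted by $R(h)$. Hence
$$|\mathbb D\cap(h,3h)|\le2s. \tag{10}$$

*Step 3: $h>D/2$.* We use $1\le s\le0.005D$ throughout. By Step 1 and symmetry, $R(n)\ge6n-|\mathbb D|$ for $n\le D/2$. So (9) shows that all integers in $I=[0.34D,\,0.5D]$ are lags.

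For each integer $a\in[0.34D+2h,\,0.5D]$, both $a$ and the negative integer $2h-a$ are counted by $R(h)$. Thus $2(0.16D-2h-1)\le4s$, which gives $h\ge0.07D$.

If $n\in J=[0.17D,\,0.25D]$, then $2n\in I$. At least $0.06D>4s$ integers $a\in I$ then satisfy $|2n-a|<h$. So all integers in $J$ are lags too.

Suppose that $h\le D/2$. Since $h\notin I\cup J$, either $0.07D\le h<0.17D$ or $0.25D<h<0.34D$. In the first case $(h,3h)$ contains $[0.17D,\,0.2D]$, and in the second it contains $I$. Both contradict (10).

*Step 4: conclusion.* By Step 3, the integers $x$ with $|x|\le D-h$ are lags, and they lie in distinct classes modulo $D$. By Step 1, at most $2s+1$ of these classes contain three or more lags. Each of the others contains a lag $x\pm D$, whose absolute value lies in $(h,3h)$. By (10) there are at most $4s$ such classes. Thus $2(D-h)+1\le6s+1$, and
$$|\mathbb D^+|-h=D+s+1-h\le4s+1\le c_1D/2\le c_1h .$$
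Theorem 1 now gives $\kappa(\mathbb D)=h-1<D$, a contradiction. □

### 4.2. Optimal Augmentation of Coprime Arrays

A coprime array has too many lags beyond its first hole for (2) to apply. Those lags are all smaller than $2h$, however, and this lets us determine exactly what further lags can achieve.

**Theorem 4.** *There is an absolute constant $c_3\in(0,1)$ with the following property. Let $h_1<h_2<\cdots$ be the positive integers missing from a co-array $\mathbb D_0$, and let $b\ge0$ be an integer. If $\max\mathbb D_0<2h_1$ and $h_{b+1}\le(1+c_3)h_1$, then*
$$\max_{|B|\le b}\ \kappa\big(\mathbb D_0\cup B\cup(-B)\big)=h_{b+1}-1, \tag{11}$$
*where $B$ ranges over sets of positive integers.*

*Proof.* By (1), the choice $B=\{h_1,\dots,h_b\}$ has capacity at least $h_{b+1}-1$.

For the upper bound, put $\varepsilon=\varepsilon(6)$ and $\tau=\varepsilon/2$. A Fejér mean of $3-3\varphi_\tau$ gives a real trigonometric polynomial $g_0$ of mean zero with
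$$g_0(x)\ge2-\frac3\tau\,\mathbf 1\{\|x\|\le\tau\}.$$
Let $A_0$ be its degree, and set $c_3=\min\{\varepsilon,\ 1/(2A_0)\}$.

For $q\in\{h_1,\dots,h_{b+1}\}$ and $1\le k\le A_0$, we have $kh_1\le kq<(k+1)h_1$. The $b+1$ sets $\{q,2q,\dots,A_0q\}$ are therefore pairwise disjoint, and one of them misses $B$. It also misses $\mathbb D_0$, since $q\notin\mathbb D_0$ and $2q>\max\mathbb D_0$.

For this $q$, the function $G(\theta)=g_0(q\theta)$ has no frequency in the augmented co-array. It satisfies (6) with $W=6$ and arcs of length $\varepsilon/q$. At most $b\le h_{b+1}-h_1\le\varepsilon q$ lags exceed $2q$. By Lemma 4, the capacity is less than $q\le h_{b+1}$. □

**Corollary 1.** *Let $M<N$ be coprime positive integers, and let $\mathbb D_0$ be the co-array of*
$$\{Mi:0\le i<N\}\cup\{Nk:0\le k<2M\}.$$
*Then (11) holds for every $b\le c_3^2MN/2$. For such $b$, no choice of $b$ additional lags raises the capacity above*
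$$MN+M-1+\sqrt{2bMN}.$$

*Proof.* The positions of the holes are known (see [16]), and we rederive them. Each positive integer has a unique form $x=Nk-Mi$ with $0\le i<N$ and $k\ge1$. If $k<2M$, then $x$ is a lag. If $k\ge2M$, then
$$x=MN+M+\alpha M+\beta N,\qquad \alpha=N-1-i,\quad\beta=k-2M .$$
Such an $x$ is not a lag, because every lag exceeding $MN$ has the form $Nk-Mi$ with $0\le i<N$ and $k<2M$. So $h_1=MN+M$ and $\max\mathbb D_0<2h_1$. Moreover, distinct pairs with $0\le\alpha<N$ and $\beta\ge0$ give distinct missing lags.

Let $T=\sqrt{2bMN}\le c_3MN$. The triangle $\{\alpha,\beta\ge0,\ \alpha M+\beta N\le T\}$ has area $b$, and $\alpha<N$ on it. The unit squares whose lower left corners are its lattice points cover it with area to spare. It thus contains at least $b+1$ lattice points. Hence $h_{b+1}\le h_1+T\le(1+c_3)h_1$, and Theorem 4 applies. □

**Remark 2.** Adding $t$ sensors at integer positions to an array of $K$ sensors creates at most $t(K+t)$ new positive lags. The upper bound of Corollary 1 therefore applies with $b=t(K+t)$ whenever this is in the permitted range, however far away the new sensors are placed.

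## 5. SHARPNESS

A number of additional lags proportional to $h$ does suffice to get past a hole.

**Theorem 5.** *If $\mathbb D^+$ contains $\{0,\dots,h-1\}\cup\{h+1,\dots,2h\}\cup\{3h\}$, then $\kappa(\mathbb D)\ge h$.*

*Proof.* Let $\mu$ have at most $h$ sources. Let $\nu\equiv\mu$ be positive, and put $s_n=r_n(\nu-\mu)$. Choose a monic polynomial $p$ of degree $h$ with distinct roots on the unit circle, including $e(\theta_i)$ for every source. Write
$$|p(e(\theta))|^2=\sum_{|k|\le h}a_ke(k\theta).$$
Then $|a_h|=1$. The number $a_0$ is the sum of the squared moduli of the coefficients of $p$. So $a_0\ge2$, with equality only if $p(z)=z^h-\alpha$.

The measure $\omega=|p|^2\nu=|p|^2(\nu-\mu)$ is positive. Therefore
$$a_0|s_h|=|r_h(\omega)|\le r_0(\omega)=2\operatorname{Re}(a_hs_h)\le2|s_h| .$$

Suppose that $s_h\ne0$. Then equality holds throughout, so $p(z)=z^h-\alpha$ and $e(h\theta)$ equals a constant $\beta$ on the support of $\omega$. Thus $e(h\theta)$ takes only the values $\alpha$ and $\beta$ on the support of $\nu-\mu$, which has total mass zero. Hence $s_{kh}=t(\beta^k-\alpha^k)$ for some $t\ne0$. The conditions $s_{2h}=s_{3h}=0$ force $\beta=\alpha$, contradicting $s_h\ne0$.

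So $s_h=0$, and then $\omega=0$. The measure $\nu-\mu$ is supported on $h$ points and has $s_0=\dots=s_{h-1}=0$. It vanishes because the Vandermonde matrix is invertible. □

The smallest such co-array has $h+1$ positive lags beyond its hole at $h$. Hence neither $c_1$ nor $c_2$ can exceed $1$. For $h\ge2$, the physical array $\{0,1,\dots,h-1,2h,3h+1\}$ also meets the hypothesis. Its first hole is $h$, and it has $2h$ positive lags beyond that hole.

## 6. CONCLUSION

We determined, up to a constant factor, how many lags PSD interpolation needs in order to guarantee one more source than the contiguous segment. If the first hole is at $h$, this number is $\Theta(h)$, even when the lags may be placed anywhere. Below the threshold, exact data from a separated scene of $h$ sources can remain ambiguous. For coprime arrays and small budgets of additional lags, filling the holes in order is optimal. The best constant in Theorem 1 remains open, as does the question of whether the same gap holds for estimators that know the number of sources.

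## 7. REFERENCES

[1] H. Qiao and P. Pal, "Unified analysis of co-array interpolation for direction-of-arrival estimation," *Proc. IEEE ICASSP*, 2017.

[2] Y. I. Abramovich, N. K. Spencer and A. Y. Gorokhov, "Positive-definite Toeplitz completion in DOA estimation for nonuniform linear antenna arrays, Part II," *IEEE Trans. Signal Process.*, vol. 47, no. 6, 1999.

[3] C. L. Liu, P. P. Vaidyanathan and P. Pal, "Coprime coarray interpolation for DOA estimation via nuclear norm minimization," *Proc. IEEE ISCAS*, 2016.

[4] A. Manikas and C. Proukakis, "Modeling and estimation of ambiguities in linear arrays," *IEEE Trans. Signal Process.*, vol. 46, no. 8, 1998.

[5] P.-C. Chen and P. P. Vaidyanathan, "Rank properties of manifold matrices of sparse arrays," *Proc. Asilomar Conf. Signals, Systems, and Computers*, 2021.

[6] M. Pesavento, "Ambiguity analysis and design of sparse arrays via generalized Vandermonde rank conditions," arXiv:2606.00360, 2026.

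[7] R. Sanyal, F. Sottile and B. Sturmfels, "Orbitopes," *Mathematika*, vol. 57, 2011.

[8] A. Barvinok, S. J. Lee and I. Novik, "Neighborliness of the symmetric moment curve," arXiv:1104.5168, 2011.

[9] S. Guo, E. X. Fang and J. Lu, "Vector balancing via directional total variation," arXiv:2609.11189, 2026.

[10] S. R. Karingula and S. Lovett, "An elementary proof of the Komlós conjecture," arXiv:2609.20979, 2026.

[11] F. Cantor, J. D'Amico, F. Frick and E. Myzelev, "Roots of real-valued zero mean maps: Compositions of linear functionals and equivariant maps," arXiv:2503.19729, 2025.

[12] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, University of California Press, 1958.

[13] M. Dereziński and M. K. Warmuth, "Unbiased estimates for linear regression via volume sampling," *Advances in Neural Information Processing Systems*, 2017.

[14] G. Smirnov and R. Vershynin, "Discrepancy and Fisher information," arXiv:2605.13107, 2026.

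[15] L. Lovász, J. Spencer and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.

[16] X. Wang and X. Wang, "Hole identification and filling in k-times extended co-prime arrays for highly efficient DOA estimation," *IEEE Trans. Signal Process.*, vol. 67, no. 10, 2019.
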